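\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }

\begin{document}

\title{\bf Quantile Off-Policy Evaluation with Heavy Tails:
A $\log^* n$ Threshold and the Error Exponent of
Likelihood-Trained Mixture Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu et al.\ (2022) evaluate the quantiles of a policy's reward with a
doubly robust estimator built on a Gaussian mixture density network.
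Their method is aimed at heavy-tailed rewards, and their theory takes
the accuracy of the network as an assumption. We determine when maximum
likelihood training delivers that accuracy. We consider location--scale
rewards whose noise has tail index $\nu$, and networks with limited
entropy and a variance floor that can represent the true location and
scale. Given $n$ observations, a network with $J$ components is
consistent in total variation if and only if $J-\ell_n\to\infty$, where
$\ell_n$ is the iterated logarithm $\log^*n$ for $\nu<2$, half of it for
$\nu=2$, and zero for $\nu>2$. If $J-\ell_n\to-\infty$, as happens for
any fixed $J$ under infinite variance, every fitted component escapes to
infinity and double robustness is lost. For Student noise, above the
threshold and up to a constant multiple of $\log^2n$ components, the
error is $\exp\{-(1+o_p(1))\pi\sqrt{\nu(J-\ell_n)/2}\}$. For networks of
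small enough entropy, the required $n^{-1/4}$ accuracy thus sets in at
$J\sim\log^2n/(8\pi^2\nu)$, although half as many components suffice to
represent such a generator.
\end{abstract}

\noindent{\it Keywords: off-policy evaluation, double robustness,
mixture density network, infinite variance, lower bound.}

\section{Introduction}

Off-policy evaluation (OPE) uses logged data to predict how a new
decision rule would perform. Rewards such as viewing times and medical
costs are often heavy-tailed, which has prompted work on quantiles and
other features of the reward distribution (Wang et al., 2018; Kallus et
al., 2019; Huang et al., 2022). Xu et al.\ (2022) obtain doubly robust
(DR) estimators of all quantiles from one conditional generator, a
Gaussian mixture density network (MDN; Bishop, 1994). Their simulations
use Student noise with as few as $1.2$ degrees of freedom, and their data
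analysis uses four mixture components.

Their guarantees are conditional on the generator. Protection against a
wrong behavior policy requires it to be consistent. Their asymptotic
normality theorem requires, in Assumption (A2), a total variation error of
$o(n^{-1/4})$. This paper asks how far these guarantees can be made
unconditional for heavy-tailed rewards. Xu et al.\ do not spell out a
training criterion, and we take the standard one, maximum likelihood.

Earlier theory does not answer this question. Black-box lower bounds
(Balakrishnan et al., 2023) take the nuisance error as given. Work on
mixture sieves and MDNs provides upper bounds on that error (Genovese and
Wasserman, 2000; Ghosal and van der Vaart, 2001; Zhou et al., 2023).
Lower bounds on the number of components concern the \emph{best}
approximation. Ma et al.\ (2024) treat location mixtures. The preprint
\emph{Sharp Gaussian Approximation on the Line} (2026) finds the sharp
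root-exponential rate for approximating algebraic tails by Gaussians and
shows that moving the centers does not help. We claim no novelty for that
rate. Our subject is the mixture that the likelihood actually selects.
The closest work in this direction is Hennig (2004), who shows that added
outliers can break down a mixture fit with a fixed number of components.

Under the location--scale model and the conditions on the network in
Section~\ref{sec:theory}, we make three contributions. (i) We give a
necessary and sufficient condition on the number of components for
consistency. With infinite variance, the threshold is of order $\log^*n$.
Far below it, the total variation error tends to one, however well the
model can approximate the truth. (ii) For Student noise, we find the
exact exponent of the error of the fitted generator. Likelihood training
spends components on the extreme observations, and it uses the remaining
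ones at most half as efficiently as is possible. (iii) For deterministic
target policies, we deduce when the DR estimator loses its robustness and
how many components make its bias $o(n^{-1/2})$ uniformly over quantile
levels. We are not aware of an earlier $\log^*n$ threshold or exact
exponent for mixture likelihood estimation with heavy tails.

The threshold has a simple cause. A Gaussian component pays a quadratic
log-loss for an outlier. When the tail index is below two, the widest
component must therefore have a scale polynomial in $n$. Each observation
assigned to it then costs about $\log n$, so a second component must
stretch to a power of $\log n$ to take over most of them. A third must
stretch to a power of $\log\log n$, and so on. If the components run out
before this sequence ends, none is left for the bulk of the data.

Section~\ref{sec:setup} describes the estimator and
Section~\ref{sec:theory} states the results. Section~\ref{sec:example}
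gives an explicit example, and Section~\ref{sec:conc} concludes. The
supplementary material contains the proofs.

\section{Single-Stage Decision Making}\label{sec:setup}

\subsection{Preliminaries}

We observe $N$ independent copies of covariates $X$, an action $A$ from a
finite set, and a reward $R$. Write $Z=(X,A)$ and
$F(\eta|z)=\PP(R\le\eta|Z=z)$. The behavior policy satisfies
$b_0\le b(a|x)\le1-b_0$ for a constant $b_0>0$. The target policy is a
deterministic rule $a^*$. Put $Z^*=(X,a^*(X))$, and let $\E^*$ integrate
$Z$ against the law of $Z^*$, with fitted functions held fixed. Under the
usual identification conditions, the target reward has distribution
function $F^*(\eta)=\E^*F(\eta|Z)$. Its $\tau$th quantile is $\eta_\tau$,
for $0<\tau<1$. The letter $\pi$ always denotes the number.

\subsection{Nuisance Function Estimation}

The data are split into a fixed number of equal folds. Let $n$ be the
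size of the complement of a fold, on which the nuisance functions are
trained. An MDN is a class $\G_n$ of conditional densities
\[
g(r|z)=\sum_{j=1}^{J_n}\frac{\alpha_j(z)}{\sigma_j(z)}\,
\phi\Big(\frac{r-\mu_j(z)}{\sigma_j(z)}\Big),
\]
where $\phi$ is the standard normal density and the $\alpha_j(z)$ are
probability weights. The fitted generator $\widehat g\in\G_n$ is any
measurable choice whose log-likelihood $\sum_{i=1}^n\log g(R_i|Z_i)$ is
within $n^\gamma$ of the supremum over $\G_n$, with $\gamma$ as in (B2)
below. Its conditional distribution function is $\widehat F$. The
estimate $\widehat b$ of the behavior policy is arbitrary, except that it
is bounded below by a positive constant.

\subsection{Quantile Off-Policy Evaluation}

Let $w_i=\I\{A_i=a^*(X_i)\}/\widehat b(A_i|X_i)$. The estimator
$\widehat\eta_\tau$ of Xu et al.\ minimizes an augmented check loss whose
right derivative is $\widehat F_{\rm DR}(\eta)-\tau$, where
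\[
\widehat F_{\rm DR}(\eta)=\frac1N\sum_{i=1}^N
\big[w_i\I\{R_i\le\eta\}+(1-w_i)\widehat F(\eta|Z_i^*)\big].
\]
Each term uses the functions trained outside its own fold. We allow any
local minimizer, and $\widehat F$ may be replaced by the empirical
distribution function of any number of independent draws from it. Given
the training data, a term has mean $F^*(\eta)+B_n(\eta)$, with bias
\begin{equation}\label{eq:bias}
B_n(\eta)=\E^*\big[(1-b/\widehat b)\{\widehat F(\eta|Z)-F(\eta|Z)\}\big].
\end{equation}
With $\delta$ denoting total variation distance, define
\[
\TV_n=\big[\E^*\delta^2\{\widehat F(\cdot|Z),F(\cdot|Z)\}\big]^{1/2},
\qquad
\Delta_n=\sup_\eta\E^*|\widehat F(\eta|Z)-F(\eta|Z)|.
\]
The first error is the one in Assumption (A2) of Xu et al. The second is
no larger, and it governs the worst case of \eqref{eq:bias}.

\section{Theory}\label{sec:theory}

\noindent\textbf{Assumptions}:
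\begin{description}
\item[(B1)] $R=m(Z)+s(Z)\varepsilon$, where $\varepsilon$ is independent
of $Z$, $s>0$, and $m$, $s$, $1/s$ are bounded. The density $f$ of
$\varepsilon$ is continuous and lies between two positive multiples of
$(1+|x|)^{-1-\nu}$, for some $\nu>0$.
\item[(B2)] Members of $\G_n$ have $\sigma_j(z)\ge1/n$. For some
$0<\gamma<1$, the functions $\max\{\log g(r|z),-n\}$, $g\in\G_n$,
restricted to $|r|\le n^{3/\nu}$, contain a $1/n$-net of cardinality
$\exp\{O(n^\gamma)\}$ in the supremum norm.
\item[(B3)] Call a Gaussian mixture $g$ on $\mathbb R$ \emph{admissible}
if it has at most $J_n$ components, with weights at least $e^{-n}$, means
in $[-\sqrt n,\sqrt n]$ and standard deviations in $[n^{-1/2},n^{2/\nu}]$.
For large $n$, $\G_n$ contains $s(z)^{-1}g(\{r-m(z)\}/s(z))$ for every
admissible $g$.
\end{description}

\begin{remark}
The noise has infinite variance exactly when $\nu\le2$. The floor in (B2)
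excludes the familiar degeneracy in which a component shrinks onto one
observation. The entropy bound holds for ReLU networks with bounded
inputs, bounded depth, softmax weights and $O(n^\gamma/\log n)$
parameters of polynomial size, because the log-density is then
$n^{O(1)}$-Lipschitz in the parameters. Assumption (B3) lets the network
represent the true location and scale, so the errors below are not caused
by a poor model for the covariates.
\end{remark}

Write $\log_k$ for the $k$-fold logarithm and
$\log^*t=\min\{k\ge0:\log_kt\le1\}$. Put
\[
D_n=J_n-\ell_n,\qquad
\ell_n=\begin{cases}\log^*n,&\nu<2,\\ \frac12\log^*n,&\nu=2,\\
0,&\nu>2.\end{cases}
\]

\subsection{The threshold for double robustness}

\begin{theorem}\label{thm:threshold}
Suppose that (B1)--(B3) hold.
\begin{enumerate}
\item[(i)] $\TV_n\to0$ in probability if and only if $D_n\to\infty$.
\item[(ii)] If $D_n\to-\infty$, then
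$\min_j\{|\widehat\mu_j(Z^*)|+\widehat\sigma_j(Z^*)\}\to\infty$ in
probability, where $Z^*$ is independent of the training data. The fitted
mass of every bounded interval tends to zero, and $\TV_n\to1$, in
probability.
\end{enumerate}
\end{theorem}

Part (ii) covers every fixed number of components when $\nu\le2$. In that
case the generator cannot correct the weight that a wrong behavior policy
puts between two quantiles.

\begin{corollary}\label{cor:dr}
Suppose that (B1)--(B3) hold.
\begin{enumerate}
\item[(i)] If $D_n\to\infty$, then $\widehat\eta_\tau\to\eta_\tau$ in
probability for every $\tau$, whatever $\widehat b$ is.
\item[(ii)] Let $D_n\to-\infty$ and let $\widehat b$ be a fixed function.
Put $\bar F(\eta)=\E^*[(b/\widehat b)F(\eta|Z)]$. If
$\bar F(\eta_{\tau'})-\bar F(\eta_\tau)\ne\tau'-\tau$, then for some $c>0$,
\[
\PP\big(|\widehat\eta_\tau-\eta_\tau|
+|\widehat\eta_{\tau'}-\eta_{\tau'}|>c\big)\to1.
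\]
\end{enumerate}
\end{corollary}

\subsection{The error exponent}

\begin{theorem}\label{thm:rate}
Suppose that (B1)--(B3) hold and that $\varepsilon$ has the Student
distribution with $\nu$ degrees of freedom. If $D_n\to\infty$ and
$\pi\sqrt{2\nu D_n}\le(1-\gamma)\log n$, then both $\TV_n$ and $\Delta_n$
are
\[
\exp\big\{-(1+o_p(1))\,\pi\sqrt{\nu D_n/2}\big\}.
\]
By comparison, $\G_n$ contains a generator whose total variation error is
at most $\exp\{-(1-o(1))\pi\sqrt{\nu J_n}\}$.
\end{theorem}

The lower bound is larger than the best approximation error, so it cannot
follow from approximation theory alone. Our proof shows that the
likelihood forces a certain relative accuracy far into the tails. This
uses up all $D_n$ available components, to first order, and leaves none
for further accuracy near the center.

\begin{corollary}\label{cor:count}
Assume (B1)--(B3) with Student noise. Let $\gamma/2<\alpha<1/2$ and
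$J_n\sim c\log^2n$ with $c>0$, and put
$c_\alpha=(1-2\alpha)^2/(2\pi^2\nu)$.
\begin{enumerate}
\item[(i)] If $c>c_\alpha$, then $\TV_n=o_p(n^{\alpha-1/2})$, and
$\sup_\eta|B_n(\eta)|=o_p(n^{-1/2})$ whenever
$\E^*(1-b/\widehat b)^2=O_p(n^{-2\alpha})$.
\item[(ii)] If $c<c_\alpha$, then $n^{1/2-\alpha}\TV_n\to\infty$ in
probability. There is a $\widehat b$, depending on the training data,
with $\E^*(1-b/\widehat b)^2\le n^{-2\alpha}$ and
$\sqrt n\sup_\eta|B_n(\eta)|\to\infty$ in probability.
\end{enumerate}
\end{corollary}

Take $\gamma<1/2$ and $\alpha=1/4$. Assumption (A2) of Xu et al.\ then
holds in probability for $c>1/(8\pi^2\nu)$ and fails for
$c<1/(8\pi^2\nu)$. Between $1/(16\pi^2\nu)$ and $1/(8\pi^2\nu)$, the
class contains a generator that satisfies (A2), but the likelihood does
not select one.

\begin{remark}
The proofs of the two theorems use the target policy only through the
bound $\E^*\le C\,\E$ on nonnegative functions. They therefore apply also
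to each reward generator in the sequential algorithm of Xu et al., with
$Z$ the history and current action, if (B1)--(B3) and this bound hold at
that stage.
\end{remark}

\section{An Example}\label{sec:example}

In a problem without covariates we can identify the limit of the
estimator. Let there be two actions, each taken with probability $1/2$,
and let $R$ be independent of $A$ and Student distributed with $\nu\le2$
degrees of freedom. Suppose that the probability of the target action is
misspecified as $\widehat b=2/5$.

\begin{proposition}\label{prop:example}
Fix any $J$. For each action, let the generator maximize the likelihood
over all $J$-component Gaussian mixtures with standard deviations at
least $1/n$. Then, in probability,
\[
\widehat F(\eta|a^*)\to\tfrac12\quad\text{for every }\eta,\qquad
\widehat\eta_\tau\to\eta_{0.1+0.8\tau}\quad\text{for every }\tau.
\]
\end{proposition}

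For instance, the estimator of the $0.9$ quantile converges to the $0.82$
quantile. The limit is the same for every $J$, even though the best
approximation error tends to zero as $J$ grows.

\section{Conclusion}\label{sec:conc}

For the models in (B1)--(B3), we have found how many components a
likelihood-trained Gaussian generator needs to support DR quantile
evaluation. Consistency requires the number of components to exceed
$\ell_n$ by a diverging amount. For Student noise, the usual rate
condition requires a multiple of $\log^2n$, with an explicit constant.

These results do not contradict the conditional theorems of Xu et al.,
and the bias \eqref{eq:bias} vanishes when the behavior policy is known.
Nor do they predict the outcome of a particular simulation: they are
asymptotic, and $\log^*n\le4$ at any practical sample size. The bias bound
in Corollary~\ref{cor:count}(ii) concerns the worst quantile level, which
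may change with $n$. Finally, we have studied near-maximizers of the
likelihood for untransformed rewards. Early stopping, transformed rewards
and heavy-tailed components are not subject to our lower bounds, and are
natural ways to try to avoid them.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The
fundamental limits of structure-agnostic functional estimation.
arXiv:2305.04116.
\item Beylkin, G. and Monz\'on, L. (2010). Approximation by exponential
sums revisited. \emph{Appl. Comput. Harmon. Anal.} 28, 131--149.
\item Bishop, C. M. (1994). Mixture density networks. Technical report,
Aston University.
\item Genovese, C. R. and Wasserman, L. (2000). Rates of convergence for
the Gaussian mixture sieve. \emph{Ann. Statist.} 28, 1105--1127.
\item Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of
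convergence for maximum likelihood and Bayes estimation for mixtures of
normal densities. \emph{Ann. Statist.} 29, 1233--1263.
\item Hennig, C. (2004). Breakdown points for maximum likelihood
estimators of location--scale mixtures. \emph{Ann. Statist.} 32,
1313--1340.
\item Huang, A., Leqi, L., Lipton, Z. C. and Azizzadenesheli, K. (2022).
Off-policy risk assessment in Markov decision processes. arXiv:2209.10444.
\item Kalai, A. T., Moitra, A. and Valiant, G. (2010). Efficiently
learning mixtures of two Gaussians. \emph{Proc. 42nd STOC}, 553--562.
\item Kallus, N., Mao, X. and Uehara, M. (2019). Localized debiased
machine learning: efficient inference on quantile treatment effects and
beyond. arXiv:1912.12945.
\item Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by
finite Gaussian mixtures. arXiv:2404.08913.
\item \emph{Sharp Gaussian Approximation on the Line} (2026).
arXiv:2612.31705, Section 13.
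\item Trefethen, L. N., Nakatsukasa, Y. and Weideman, J. A. C. (2020).
Exponential node clustering at singularities for rational approximation,
quadrature, and PDEs. arXiv:2007.11828.
\item Trefethen, L. N. and Weideman, J. A. C. (2014). The exponentially
convergent trapezoidal rule. \emph{SIAM Rev.} 56, 385--458.
\item Wang, L., Zhou, Y., Song, R. and Sherwood, B. (2018).
Quantile-optimal treatment regimes. \emph{J. Amer. Statist. Assoc.} 113,
1243--1254.
\item Wong, W. H. and Shen, X. (1995). Probability inequalities for
likelihood ratios and convergence rates of sieve MLEs.
\emph{Ann. Statist.} 23, 339--362.
\item Xu, Y., Shi, C., Luo, S., Wang, L. and Song, R. (2022). Quantile
off-policy evaluation via deep conditional generative learning.
arXiv:2212.14466.
\item Zhou, Y., Shi, C., Li, L. and Yao, Q. (2023). Testing for the Markov
property in time series via deep conditional generative learning.
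\emph{J. R. Stat. Soc. B} 85, 1204--1222.
\end{list}}

\clearpage
\appendix
\begin{center}{\Large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Notation and Cited Results}

Positive constants $c,C$ may change from line to line and do not depend on
$n$, which is assumed large. For $g\in\G_n$, let
$g_z(x)=s(z)g(m(z)+s(z)x|z)$. This is a Gaussian mixture to be compared
with $f$. The standardization preserves likelihood ratios and total
variation. Let $F$ also denote the distribution function of
$\varepsilon$, let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and put
$H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Then
\begin{equation}\label{eq:order}
\Delta_n^2\le\TV_n^2\le\E^*H^2(f,\widehat g_Z).
\end{equation}
Set $T_n=n^{2/\nu}$ and $\beta=(1-\gamma)/4$, so that
$\PP(|\varepsilon|>T_n)\le Cn^{-2}$. For a mixture $g$ on $\mathbb R$,
define
\[
\K_n(g)=H^2(f,g)+\int_{|x|\le T_n,\ g<f/2}f\log\frac fg,\qquad
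\Lambda_n(g)=\int_{|x|\le T_n}f\min\Big\{\log^+\frac1g,\,n^\beta\Big\}.
\]

The \emph{size} of a component $N(\mu,\sigma^2)$ is $|\mu|+\sigma$. Its
density $p(x)$ is less than $1/(2\sigma)$ and less than $1/(4|x-\mu|)$,
and it increases with $\sigma$ while $\sigma\le|x-\mu|$. Hence
\begin{equation}\label{eq:size}
\begin{aligned}
p(x)&\le e^{-x^2/(8u^2)}&&\text{if the size is below $u$, $u\ge1$ and
$|x|\ge2u$},\\
p(x)&\le1/v&&\text{if the size is at least $v$ and $|x|\le v/4$}.
\end{aligned}
\end{equation}

We use two published results.
\begin{description}
\item[(F1)] (Kalai et al., 2010.) A nonzero linear combination of $k$
univariate Gaussian densities with distinct variances has at most $2(k-1)$
real zeros.
\item[(F2)] (Trefethen and Weideman, 2014, Theorem 5.1.) Let $\psi$ be
analytic in the strip $|\mathrm{Im}\,v|<r$, tend to zero uniformly at
infinity there, and have $L^1$ norm at most $M$ on each horizontal line in
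the strip. For $h>0$,
$|h\sum_{k\in\mathbb Z}\psi(kh)-\int\psi|\le2M/(e^{2\pi r/h}-1)$.
\end{description}

\section{Auxiliary Lemmas}

\subsection{Lemma \ref{lem:oracle}: What the Likelihood Controls}

The first bound below follows the standard sieve argument of Wong and
Shen (1995). The second records the cost of outliers, which Hellinger
distance does not detect.

\begin{lemma}\label{lem:oracle}
Assume (B1)--(B3). Let $g_n$ be nonrandom admissible mixtures and
$\kappa_n=\K_n(g_n)+n^{\gamma-1}$. Then
\[
\E^*H^2(f,\widehat g_Z)=O_p(\kappa_n),\qquad
\E^*\Lambda_n(\widehat g_Z)=O_p(1+\kappa_n).
\]
\end{lemma}

\begin{proof}
Let $\PP_n$ be the training average and $\E$ the expectation over a fresh
observation. Since $\E^*\le b_0^{-1}\E$, it suffices to prove the bounds
for $\E$. With probability $1-O(1/n)$, all $|\varepsilon_i|\le T_n$.

\step{Step 1.} With $t=\sqrt{g_n/f}(\varepsilon)$, write
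$\log(f/g_n)=2(t-1-\log t)+2(1-t)$. The first term is nonnegative. It is
at most $C(t-1)^2$ if $t^2\ge1/2$ and at most $\log(f/g_n)$ otherwise. Its
integral over $\{|\varepsilon|\le T_n\}$ is thus at most $C\K_n(g_n)$. The
second term has mean $H^2(f,g_n)$ and second moment $4H^2(f,g_n)$. The
Markov and Chebyshev inequalities, (B3) and the definition of $\widehat g$
give
\begin{equation}\label{eq:basic}
\big[\PP_n\log(f/\widehat g_Z)\big]^+=O_p(\kappa_n).
\end{equation}

\step{Step 2.} For $g\in\G_n$, let $\bar g_z=\max\{g_z,s(z)e^{-n}\}$ and
$Y_g=\I\{|\varepsilon|\le T_n\}\log(f/\bar g_Z)(\varepsilon)$. By the
Cauchy--Schwarz inequality, uniformly in $g$,
\[
\E e^{-Y_g/2}=1-\tfrac12\E H^2(f,g_Z)+O(1/n).
\]
Apply Markov's inequality to $\exp(-n\PP_nY_g/2)$ and take a union bound
over the net in (B2). With probability tending to one, all net points
satisfy
\[
-2\log\E e^{-Y_g/2}\le\PP_nY_g+Cn^{\gamma-1}.
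\]
Passing from any $g$ to its nearest net point changes each side by at most
$1/n$. Hence $\E H^2(f,g_Z)\le\PP_nY_g+Cn^{\gamma-1}$ for all $g\in\G_n$.
Since $\bar g_z\ge g_z$, \eqref{eq:basic} proves the first bound.

\step{Step 3.} Let
$L_g=\I\{|\varepsilon|\le T_n\}\min\{-\log g_Z(\varepsilon),n^\beta\}$.
The variance floor gives $|L_g|\le n^\beta$, and the net in (B2) is also a
$1/n$-net for these functions. By Hoeffding's inequality,
$\sup_g|(\PP_n-\E)L_g|=O_p(n^{\beta+(\gamma-1)/2})=o_p(1)$. As
$\int f\log^+g_z\le\sup f$, we have
$\E\Lambda_n(g_Z)\le\E L_g+\sup f$. When all $|\varepsilon_i|\le T_n$,
\[
\PP_nL_{\widehat g}\le\PP_n\log(f/\widehat g_Z)+\PP_n\log(1/f).
\]
The second bound follows from \eqref{eq:basic} and
$\E|\log f(\varepsilon)|<\infty$.
\end{proof}

\subsection{Lemmas \ref{lem:ladder} and \ref{lem:tail}: The Cost of the
Extreme Observations}

For $\nu<2$ put $d=1$ and $t_1=n$. For $\nu=2$ put $d=2$ and
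$t_1=\log n$. Fix a large constant $t_*$ and define $t_{k+1}=\log_dt_k$ as
long as $t_k\ge t_*$. For $t\ge t_*$, let $k_n(t)$ be the number of $k$
with $t_k\ge t$. Each step lowers $\log^*$ by $d$, so
\begin{equation}\label{eq:count}
\log^*t_k=d(\ell_n-k)+1,\qquad
\ell_n-\log^*t-C\le k_n(t)\le\ell_n+C.
\end{equation}

\begin{lemma}\label{lem:ladder}
Assume (B1) with $\nu\le2$. There are constants $\theta,c_1>0$ with the
following property. If $t_k\ge t_*$ and a Gaussian mixture $g$ satisfies
$\Lambda_n(g)<c_1t_k^\theta$, then at least $k$ of its components have
size at least $t_k^\theta$.
\end{lemma}

\begin{proof}
Suppose that no component has size in $[u,v)$, where $u\ge1$, $v$ is
large, $\log v\le n^\beta$ and $u\sqrt{\log v}\le\min(v/4,T_n)$. By
\eqref{eq:size}, $g(ut)\le e^{-t^2/8}$ for $2\le t\le\sqrt{\log v}$. Thus
\begin{equation}\label{eq:gap}
\Lambda_n(g)\ge cu^{-\nu}\int_2^{\sqrt{\log v}}t^{1-\nu}\,dt
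\ge cu^{-\nu}(\log_dv)^\lambda,
\end{equation}
where $\lambda=1-\nu/2$ for $\nu<2$ and $\lambda=1$ for $\nu=2$.

Set $\theta=\beta\lambda/3$. Consider the $k$ disjoint intervals
$[u_j,v_j)$, $1\le j\le k$, with $u_j=t_j^\theta$, $v_1=\exp(n^\beta)$ and
$v_j=t_{j-1}^\theta$ for $j\ge2$. For large $t_*$, each satisfies the
conditions above, and $\log_dv_j\ge ct_j^\beta$. If the $j$th interval
contains no size, \eqref{eq:gap} gives
$\Lambda_n(g)\ge ct_j^{\beta\lambda-\nu\theta}\ge c_1t_k^\theta$. Hence
each interval contains the size of a component.
\end{proof}

The next lemma shows that the same sequence of scales is also sufficient.

\begin{lemma}\label{lem:tail}
Assume (B1).
\begin{enumerate}
\item[(a)] If $\nu\le2$ and $1\le K\le\min\{J_n,k_n(t_*)\}$, some
admissible $g$ has $\K_n(g)\le C\log t_K$.
\item[(b)] Let $\rho\le T_n$ exceed a large constant, and let $g_0$ be a
mixture with $g_0\ge2f/3$ on $[-\rho,\rho]$. There is a combination $q$ of
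at most $\ell_n+C$ centered Gaussian densities, with weights at least
$n^{-2}$, standard deviations in $[1,T_n]$ and total mass $|q|\le1/4$,
such that $g=(1-|q|)g_0+q$ satisfies
\[
\K_n(g)\le2H^2(f,g_0)+C\rho^{-\nu}\log\rho.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $q\ge w\phi_\sigma$ with $w\le1\le\sigma$, then for $0\le u<v$,
\begin{equation}\label{eq:shell}
\int_{u<|x|\le v}f\log^+\frac fq\le
C(1+u)^{-\nu}\log\frac{2\sigma}w+\frac1{\sigma^2}\int_{u<|x|\le v}x^2f.
\end{equation}

\step{Step 1: Proof of (a).} Put $\sigma_k=t_k^{2/\nu}$. Put
$x_k=\sigma_k$ if $\nu<2$ and $x_k=e^{t_k}$ if $\nu=2$. In both cases,
\[
x_1=T_n,\qquad\sigma_k^{-2}\int_{|x|\le x_k}x^2f\le C/t_k,\qquad
x_{k+1}^{-\nu}\log t_k\le1/t_{k+1}.
\]
Let $q_K=\sum_{k<K}t_k^{-1}\phi_{\sigma_k}$. Apply \eqref{eq:shell} with
the $k$th component on $x_{k+1}<|x|\le x_k$. Since
$\sum_{k\le K}1/t_k\le2/t_K$, we get
\begin{equation}\label{eq:qK}
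|q_K|\le2/t_K,\qquad\int_{x_K<|x|\le T_n}f\log^+(f/q_K)\le C/t_K.
\end{equation}
Take $g=q_K+(1-|q_K|)\phi_{\sigma_K}$. By \eqref{eq:shell} with $u=0$, the
region $|x|\le x_K$ contributes at most $C\log t_K$. As $H^2\le2$, (a)
follows.

\step{Step 2: Proof of (b).} It suffices to find $q$ with
\begin{equation}\label{eq:q}
|q|\le C\rho^{-\nu},\qquad
\int_{\rho<|x|\le T_n}f\log^+(f/q)\le C\rho^{-\nu}\log\rho.
\end{equation}
Indeed, then $g\ge f/2$ on $[-\rho,\rho]$ and
$H^2(f,g)\le2H^2(f,g_0)+4|q|$. For $\nu>2$, \eqref{eq:shell} shows that
$q=\rho^{-\nu}\phi_\sigma$ with $\sigma=\min(\rho^{\nu/2},T_n)$ works.

For $\nu\le2$, let $K=\max\{k_n(\rho^\nu),1\}$. If $K=1$, then $q_K=0$ and
$x_K=T_n$. Otherwise $t_K\ge\rho^\nu$, and \eqref{eq:qK} handles
$|x|>x_K$. In either case the choice of $K$ gives
$x_K\le e^{t_K}\le\exp\exp\exp(\rho^\nu)$. Define $\rho_0=\rho$,
$\rho_1=\rho^2$ and $\rho_{i+1}=\exp(\rho_i^{\nu/2})$ for $i\ge1$. Then
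$\rho_5\ge x_K$ for large $\rho$. Add to $q_K$ five components with weight
$\rho^{-\nu}$ and standard deviations $\min(\rho_i,T_n)$, $1\le i\le5$. By
\eqref{eq:shell}, the region $\rho_{i-1}<|x|\le\min(\rho_i,T_n)$
contributes at most
$C\rho_{i-1}^{-\nu}\log\rho_i\le C\rho^{-\nu}\log\rho$. This proves
\eqref{eq:q}, and \eqref{eq:count} bounds the number of components.
\end{proof}

\subsection{Lemmas \ref{lem:upper} and \ref{lem:lower}: Accuracy at Each
Scale}

In this subsection $f$ is the Student density. We need to control the
error of a mixture separately at each scale of $x$. We use the
trapezoidal discretization of Beylkin and Monz\'on (2010), with nodes
tapered as in Trefethen et al.\ (2020), and a de la Vall\'ee Poussin
alternation argument. Closely related estimates for best approximation
appear in \emph{Sharp Gaussian Approximation on the Line} (2026).

Put $a=(\nu+1)/2$, $y=\nu+x^2$ and
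$\varphi_y(v)=\exp(-2av-ye^{-2v}/2)$. As a function of $x$,
$\varphi_y(v)$ is a positive multiple of $\phi_{e^v}$. For complex
$\vartheta$ with real part below $2a$,
\begin{equation}\label{eq:gamma}
\int e^{\vartheta v}\varphi_y(v)\,dv
=\tfrac12\Gamma(a-\vartheta/2)(2/y)^{a-\vartheta/2}.
\end{equation}
In particular, $f(x)=c_\nu\int\varphi_y(v)\,dv$ for a constant $c_\nu$.

\begin{lemma}\label{lem:upper}
Fix $0<\vartheta\le\nu$. As $U\to\infty$, there are centered Gaussian
mixtures $g_0$ with at most $(1+o(1))\vartheta U^2/\pi^2$ components,
standard deviations in $[e^{-o(U)},e^{U+o(U)}]$ and weights at least
$\exp(-e^{o(U)})$, such that for all $x$,
\begin{equation}\label{eq:relative}
|g_0(x)/f(x)-1|\le U^C\min\big\{1,(1+|x|)^\vartheta e^{-\vartheta U}\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $W=U^{2/3}$. Divide $[-W,U]$ into $I=\lceil U^{1/4}\rceil$ intervals
$[v_i,v_{i+1}]$ of equal length $l$, and set
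\[
\chi_i(v)=\int_{v_i}^{v_{i+1}}\phi(v-t)\,dt,\qquad
\omega_i=\vartheta(U-v_i),\qquad h_i=\frac{\pi^2}{2\omega_i}.
\]
Define $\widetilde g(x)=c_\nu\sum_ih_i\sum_k(\chi_i\varphi_y)(kh_i)$,
keeping only nodes $kh_i\in[v_i-W,v_{i+1}+W]$. Since $W=o(l)$, the number
of nodes is at most
$\sum_i\{(l+2W)/h_i+1\}=(1+o(1))\vartheta U^2/\pi^2$. The nodes lie in
$[-2W,U+W]$, and the weights are at least $\exp(-Ce^{4W})$. There are
three sources of error.

\step{Step 1: Discretization.} For $|t|<\pi/4-1/U$ we have
$\cos2t\ge1/U$. Hence $|\varphi_y(v+\mathrm it)|\le\varphi_{y/U}(v)$, and
$|\chi_i(v+\mathrm it)|\le e^{t^2/2}\chi_i(v)$. By (F2), the full $i$th
trapezoidal sum has error at most
$Ce^{-\omega_i}\int\chi_i\varphi_{y/U}$. Moreover,
\[
\sum_ie^{-\omega_i}\chi_i(v)\le\int e^{\vartheta(t-U)}\phi(v-t)\,dt
=Ce^{\vartheta(v-U)}.
\]
By \eqref{eq:gamma}, the total error relative to $f(x)$ is at most
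$CU^ae^{-\vartheta U}y^{\vartheta/2}$.

\step{Step 2: Omitted scales.} The function $1-\sum_i\chi_i(v)$ is the
integral of $\phi(v-t)$ over $t>U$ and $t<-W$. The first part is at most
$Ce^{\vartheta(v-U)}$ and is covered by the bound in Step 1. The second is
at most $e^{-W^2/8}$ for $v\ge-W/2$. For $v<-W/2$ we have
$\varphi_y(v)\le\exp(-\nu e^W/4)\varphi_{y/2}(v)$. So the second part
gives a relative error of at most $Ce^{-W^2/8}=o(e^{-\vartheta U})$.

\step{Step 3: Omitted nodes.} The function $\varphi_y$ is unimodal with
maximum $Cy^{-a}$, so $h_i\sum_k\varphi_y(kh_i)\le Cf(x)$. At omitted
nodes $\chi_i\le e^{-W^2/2}$, so they give a relative error of at most
$CIe^{-W^2/2}$. The same estimate shows that $\widetilde g\le CIf$.

Thus $\widetilde g$ satisfies \eqref{eq:relative}. Integration against $f$
gives $|\int\widetilde g-1|\le U^Ce^{-\vartheta U}$, because
$\vartheta\le\nu$. Normalizing $\widetilde g$ therefore preserves
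\eqref{eq:relative}.
\end{proof}

For a mixture with distribution function $G$, define its relative tail
error at scale $e^u$ by
\[
e_G(u)=\int_{e^u\le|x|\le e^{u+1}}|G(x)-F(x)|\,|x|^{\nu-1}\,dx.
\]

\begin{lemma}\label{lem:lower}
Fix a continuous $\omega:[0,1]\to[0,\infty)$. Suppose that a finite
Gaussian mixture $g$ satisfies $e_G(tU)\le e^{-U\omega(t)}$ whenever
$\omega(t)>0$. Then at least
\[
\frac{2U^2}{\pi^2}\Big\{\int_0^1\omega(t)\,dt-o(1)\Big\}
\]
of its components have size below $e^U$. The $o(1)$ term is uniform in $g$
as $U\to\infty$.
\end{lemma}

\begin{proof}
Fix $0\le p<q\le1$ and $0<w<w'=\min_{[p,q]}\omega$. Put $h=\pi^2/(2wU)$
and
\[
L=(q-p)U/h=2w(q-p)U^2/\pi^2.
\]
Let $k$ be the number of components of $g$ with size in
$[e^{pU},e^{qU})$. We show that $k\ge(1-o(1))L$. The lemma then follows by
taking lower Riemann sums. Put $W=\sqrt U$ and
$\mathcal I=\{x:pU+W\le\log|x|\le qU-W\}$.

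\step{Step 1: An oscillating comparison function.} Let
$f_h(x)=c_\nu h\sum_{j\in\mathbb Z}\varphi_y(jh)$. Poisson summation and
\eqref{eq:gamma} give
\[
\frac{f_h(x)}{f(x)}=1+\frac2{\Gamma(a)}\,\mathrm{Re}\sum_{j\ge1}
\Gamma(a+\mathrm i\pi j/h)(2/y)^{\mathrm i\pi j/h}.
\]
Since $|\Gamma(a+\mathrm it)|\sim\sqrt{2\pi}\,t^{a-1/2}e^{-\pi t/2}$, we
have, uniformly in $x$,
\[
f_h-f=A_hf\,\{\cos(\pi h^{-1}\log y+\theta_h)+o(1)\},\qquad
e^{-wU}\le A_h=o(1),
\]
for some phase $\theta_h$. Each half of $\mathcal I$ contains $(2+o(1))L$
maximal intervals on which the cosine has absolute value at least $1/2$.
Its signs on these intervals alternate. An interval with midpoint $x_0$
has length of order $h|x_0|$. Let $\psi$ be the tent function of height
one on it. Then
\[
\Big|\int\psi(f_h-f)\Big|\ge ch\,e^{-wU}|x_0|^{-\nu},\qquad
\Big|\int\psi(g-f)\Big|=\Big|\int\psi'(G-F)\Big|
\le\frac Ch\,e^{-w'U}|x_0|^{-\nu}.
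\]
The second bound is negligible relative to the first. So, on each half of
$\mathcal I$, the numbers $\int\psi(f_h-g)$ alternate in sign and exceed
$e^{-CU}$ in absolute value.

\step{Step 2: Removing the other scales.} Both $f_h$ and $g$ are positive
combinations of Gaussian densities with total weight at most two. By
\eqref{eq:size}, a component of size below $e^{pU}$ has density at most
$\exp(-e^{2W}/8)$ on $\mathcal I$.

Now take a component of size at least $e^{qU}$, and put $r=e^{qU-3W/4}$. If
$\sigma<r$, then $|x-\mu|\ge e^{qU}/4$ on $\mathcal I$, so its density
there is at most $\exp(-e^{3W/2}/32)$. If $\sigma\ge r$, its density is
bounded by one on the complex disc $|x|\le r$. By Cauchy's estimate, its
Taylor polynomial of degree $\lceil U\rceil$ has error at most
$e^{-UW/4}$ on $\mathcal I$.

Up to a uniform error $O(e^{-U^{3/2}/4})$ on $\mathcal I$, the function
$f_h-g$ is therefore a combination of at most $k+L+1$ Gaussian densities
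plus a polynomial $P$ of degree at most $\lceil U\rceil$. This error does
not affect the signs in Step 1.

\step{Step 3: Counting zeros.} As $\epsilon\downarrow0$, the function
$e^{-\epsilon x^2}P((e^{\epsilon x}-1)/\epsilon)$ converges to $P$
uniformly on $\mathcal I$. It is a combination of at most
$\lceil U\rceil+1$ Gaussian densities. Substitute it for $P$ with
$\epsilon$ small, and perturb the variances slightly to make them
distinct. The signs are preserved. We obtain a combination of at most
$k+L+O(U)$ Gaussian densities with at least $(4-o(1))L$ zeros. By (F1),
$(4-o(1))L\le2\{k+L+O(U)\}$, so $k\ge(1-o(1))L$.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm:threshold}}

\step{Step 1: The case $D_n\to-\infty$.} Here $\nu\le2$, and
$t:=t_{J_n}\to\infty$ by \eqref{eq:count}. Lemma~\ref{lem:tail}(a) with
$K=J_n$ and Lemma~\ref{lem:oracle} give
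$\E^*\Lambda_n(\widehat g_Z)=O_p(\log t)$. By Markov's inequality,
$\Lambda_n(\widehat g_{Z^*})<c_1t^\theta$ with probability tending to one.
On this event, Lemma~\ref{lem:ladder} shows that all $J_n$ components have
size at least $t^\theta$. By \eqref{eq:size},
$\widehat g_{Z^*}\le t^{-\theta}$ on $[-t^\theta/4,t^\theta/4]$. Since
$m$, $s$ and $1/s$ are bounded, all the claims in (ii) follow.

\step{Step 2: The case $D_n\to\infty$.} The density $f$ is positive and
uniformly continuous. Convolving it with a narrow Gaussian and
discretizing the mixing distribution gives, for each $\rho$, a finite
mixture $g_0$ with $H^2(f,g_0)\le1/\rho$ and $g_0\ge2f/3$ on
$[-\rho,\rho]$. For fixed large $\rho$, the mixture in
Lemma~\ref{lem:tail}(b) is admissible for all large $n$. Letting $\rho$
grow slowly gives admissible $g_n$ with $\K_n(g_n)\to0$. By
Lemma~\ref{lem:oracle} and \eqref{eq:order}, $\TV_n\to0$ in probability.

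\step{Step 3: Bounded $D_n$.} By Step 1 and passage to subsequences, it
remains to rule out consistency when $D_n$ is bounded. First let
$\nu\le2$. For $K=\min\{J_n,k_n(t_*)\}$, \eqref{eq:count} shows that $t_K$
is bounded. Lemmas \ref{lem:oracle} and \ref{lem:tail}(a) give
$\E^*\Lambda_n(\widehat g_Z)=O_p(1)$. So there is a constant $C_1$ such
that, with probability at least $1/2$, the set of $z$ with
$\Lambda_n(\widehat g_z)\le C_1$ has $Z^*$-probability at least $1/2$. For
such $z$ and any large fixed $t$, Lemma~\ref{lem:ladder} and
\eqref{eq:count} show that at most $\log^*t+C$ components have size below
$t^\theta$. If $\nu>2$, the same count holds for every $z$, with
$\theta=1$, because $J_n$ is bounded.

Fix a large $u_0$ and let $u_{i+1}=u_i^{2\nu+3}$. The number of intervals
$[u_i,u_{i+1})$ below $t^\theta$ is of order $\log\log t$. Fix $t$ so
large that this number exceeds $\log^*t+C$. One interval, say
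$[u,u^{2\nu+3})$, then contains no size. By \eqref{eq:size}, for
$u^2\le x\le2u^2$,
\[
\widehat g_z(x)\le\max\{e^{-u^2/8},u^{-2\nu-3}\}\le f(x)/2.
\]
The total variation distance between $\widehat g_z$ and $f$ is thus at
least $cu^{-2\nu}\ge ct^{-2\nu\theta}$. This bound does not depend on $n$,
so $\TV_n$ does not tend to zero in probability. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Put $U=\pi\sqrt{2D_n/\nu}$. Then $D_n=\nu U^2/(2\pi^2)$,
$n^{\gamma-1}\le e^{-\nu U}$, and the claimed rate is $e^{-\nu U/2}$.

\step{Step 1: Upper bound.} Fix a small $\zeta>0$. Apply
Lemma~\ref{lem:upper} with $\vartheta=\nu/2$ and with $U'=(1-\zeta/2)U$ in
place of $U$. By \eqref{eq:relative},
\[
H^2(f,g_0)\le\int f(g_0/f-1)^2\le U^Ce^{-\nu U'},
\]
and $g_0\ge2f/3$ on $[-\rho,\rho]$ for $\rho=e^{U'}/U^{C'}$ with $C'$
large. The mixture $g_n$ supplied by Lemma~\ref{lem:tail}(b) has at most
$(1-\zeta/2)D_n+\ell_n+C\le J_n$ components. It is admissible because
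$U\le(\log n)/\nu$, and $\K_n(g_n)\le U^Ce^{-\nu U'}$. By
Lemma~\ref{lem:oracle}, with probability tending to one,
\begin{equation}\label{eq:good}
\E^*H^2(f,\widehat g_Z)\le e^{-(1-\zeta)\nu U},\qquad
\E^*\Lambda_n(\widehat g_Z)\le U.
\end{equation}
With \eqref{eq:order}, this proves the upper bound. This step only needs
$J_n\ge\ell_n+\nu U^2/(2\pi^2)$, $U\to\infty$ and
$\nu U\le(1-\gamma)\log n$.

\step{Step 2: Lower bound.} Fix $0<\xi<1$. We show that, for small $\zeta$
and large $n$, \eqref{eq:good} is incompatible with
$\Delta_n\le e^{-(1+\xi)\nu U/2}$. Suppose that both hold. Let
$\widehat G_z$ be the distribution function of $\widehat g_z$. The
substitution $\eta=m(z)+s(z)x$ and Fubini's theorem give
\[
\E^*\int_{|x|\le e^{U+1}}\frac{|\widehat G_Z(x)-F(x)|}{1+|x|}\,dx
\le CU\Delta_n.
\]
By Markov's inequality, there is one $z$ at which this bound and the two
bounds in \eqref{eq:good} hold without $\E^*$, up to a factor of four.
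Write $g=\widehat g_z$, $G=\widehat G_z$ and $H=H(f,g)$.

For any set $E$, the triangle inequality in $L^2(E)$ gives
$|\int_E(g-f)|\le2H(\int_Ef)^{1/2}+H^2$. Apply this to the two tails. For
$0\le u\le U$, we now have both
\[
e_G(u)\le CU\Delta_ne^{\nu u}\quad\text{and}\quad
e_G(u)\le C(He^{\nu u/2}+H^2e^{\nu u}).
\]
Hence the hypothesis of Lemma~\ref{lem:lower} holds with
\[
\omega(t)=\frac\nu2\max\{1+\xi-\zeta-2t,\ 1-2\zeta-t,\ 0\}.
\]
As $\zeta\downarrow0$, $\int_0^1\omega\to\nu(1+\xi^2)/4$. For small
$\zeta$ and large $n$, at least $(1+\xi^2/2)D_n$ components of $g$
therefore have size below $e^U$.

If $\nu>2$, this exceeds $J_n=D_n$, a contradiction. If $\nu\le2$, put
$t=e^{U/\theta}$. Since $\Lambda_n(g)\le4U<c_1t^\theta$,
Lemma~\ref{lem:ladder} and \eqref{eq:count} give at least
$\ell_n-\log^*t-C=\ell_n-o(D_n)$ further components, of size at least
$e^U$. The total again exceeds $J_n=D_n+\ell_n$. As $\xi$ is arbitrary,
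the lower bound follows for $\Delta_n$, and hence for $\TV_n$.

\step{Step 3: The comparison generator.} Apply Lemma~\ref{lem:upper} with
$\vartheta=\nu$ and with $V=(1-o(1))\pi\sqrt{J_n/\nu}$ in place of $U$,
chosen so that there are at most $J_n$ components. The mixture is
admissible, and \eqref{eq:relative} gives
$\int|g_0-f|\le V^Ce^{-\nu V}$. Now use (B3). \qed

\subsection{Proof of Corollary \ref{cor:dr}}

Condition on the training data for one fold. Its contribution to
$\widehat F_{\rm DR}$ is a signed sum of three averages of independent,
uniformly bounded, nondecreasing functions of $\eta$ with continuous
means. Chebyshev's inequality on a finite grid of values of each mean,
together with monotonicity, gives a uniform law of large numbers whose
rate does not depend on the training data. With $\bar B$ the average of
\eqref{eq:bias} over the folds, we get
$\sup_\eta|\widehat F_{\rm DR}-F^*-\bar B|=o_p(1)$. A local minimizer
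satisfies $\widehat F_{\rm DR}(\widehat\eta_\tau-)\le\tau\le
\widehat F_{\rm DR}(\widehat\eta_\tau)$. By continuity of $F^*+\bar B$,
\begin{equation}\label{eq:root}
F^*(\widehat\eta_\tau)+\bar B(\widehat\eta_\tau)=\tau+o_p(1).
\end{equation}
In case (i), $\sup|B_n|\le C\,\TV_n=o_p(1)$. Consistency follows because
$F^*$ is strictly increasing.

In case (ii), $F^*+\bar B-\bar F$ is the average over folds of
$\E^*[(1-b/\widehat b)\widehat F(\eta|Z)]$. By
Theorem~\ref{thm:threshold}(ii), its oscillation on any bounded interval
is $o_p(1)$. On the event that both estimators are within $c$ of their
targets, \eqref{eq:root} therefore gives
$\bar F(\widehat\eta_{\tau'})-\bar F(\widehat\eta_\tau)
=\tau'-\tau+o_p(1)$. Since $\bar F$ is continuous, the probability of this
event tends to zero if $c$ is small enough. \qed

\subsection{Proof of Corollary \ref{cor:count}}

Note that $\pi\sqrt{\nu c_\alpha/2}=1/2-\alpha<(1-\gamma)/2$. If
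$c>c_\alpha$, apply Step 1 of the proof of Theorem~\ref{thm:rate} with
$\nu U/2=\alpha'\log n$, where $\alpha'$ is slightly larger than
$1/2-\alpha$. This gives $\TV_n=o_p(n^{\alpha-1/2})$. The bound on $B_n$
follows from \eqref{eq:bias} and the Cauchy--Schwarz inequality.

If $c<c_\alpha$, Theorem~\ref{thm:rate} gives
$n^{1/2-\alpha}\Delta_n\to\infty$ in probability. Choose a rational
$\eta_n$ that attains at least half of the supremum defining $\Delta_n$.
Define $\widehat b$ at the target action by
\[
1-b/\widehat b=n^{-\alpha}\,
\mathrm{sign}\{\widehat F(\eta_n|z)-F(\eta_n|z)\},
\]
and rescale the probabilities of the other actions. This is a valid policy
for large $n$, and $B_n(\eta_n)\ge n^{-\alpha}\Delta_n/2$. \qed

\subsection{Proof of Proposition \ref{prop:example}}

\step{Step 1: The assumptions.} (B1) and (B3) are immediate. For (B2), the
logarithm of a weighted component is a quadratic in $r$, bounded above by
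$\log n$, with leading coefficient in $[-n^2/2,0)$. If it stays below
$-2n$ on $|r|\le n^{3/\nu}$, discarding it changes $\max(\log g,-n)$ by at
most $e^{-n}$. Otherwise its three coefficients are $n^{O(1)}$. Rounding
them gives a net of cardinality $n^{O(J)}$. By
Theorem~\ref{thm:threshold}(ii), all fitted sizes for the target action
diverge in probability.

\step{Step 2: The limit of the generator.} Let $Q$ be the empirical
distribution of the training rewards for the target action. An EM step
cannot increase the likelihood of a maximizer, so the maximizer is a fixed
point. Hence $Q=\sum_j\widehat\alpha_jQ_j$, where the sum is over positive
weights and $Q_j$ is a distribution with mean $\widehat\mu_j$ and variance
at most $\widehat\sigma_j^2$.

Fix $0<\zeta<1/2$ and choose $T$ so that $Q(|R|>T)\le\zeta^2$ with
probability tending to one. The components with $Q_j(|R|>T)>\zeta$ have
total weight at most $\zeta$. For each of the others, Cantelli's
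inequality gives
$|\widehat\mu_j|\le T+\widehat\sigma_j\sqrt{\zeta/(1-\zeta)}$. Their
standard deviations therefore diverge, and
$|\eta-\widehat\mu_j|/\widehat\sigma_j\le2\sqrt\zeta$ with probability
tending to one. Thus $|\widehat F(\eta|a^*)-1/2|\le\zeta+\sqrt\zeta$ with
probability tending to one. This proves the first claim. By monotonicity,
the convergence is uniform on bounded intervals.

\step{Step 3: The limit of the estimator.} Here $b/\widehat b=5/4$. With
$\widetilde F$ the average of the fitted distribution functions over the
folds, \eqref{eq:root} reads
\[
\tfrac54F(\widehat\eta_\tau)-\tfrac14\widetilde F(\widehat\eta_\tau)
=\tau+o_p(1).
\]
Since $0\le\widetilde F\le1$, $F(\widehat\eta_\tau)$ lies within $o_p(1)$
of $[0.8\tau,0.8\tau+0.2]\subset(0,1)$. So $\widehat\eta_\tau$ is bounded
in probability, and Step 2 gives
$\widetilde F(\widehat\eta_\tau)\to1/2$. Therefore
$F(\widehat\eta_\tau)\to0.1+0.8\tau$ in probability. \qed

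\end{document}
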